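# Self-Poisoning in Cumulative Knowledge Processes: The Critical Checking Probability and the Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cumulative knowledge process of Ben-Eliezer, Mikulincer, Mossel and Sudan, new results build on old ones by preferential attachment. With probability $p$, a new result checks its $k$ nearest ancestors. A single error was known to survive for $p\le1/4$ and to be eliminated for $p\ge6/7$, $k\ge5$. Finding the critical probability $p_c(k)$ was left open. We compute a reproduction number from a Pólya urn and prove that
$$p_c(\infty)=\cos^2\theta=0.42534\ldots,\qquad\text{where }\theta\tan\theta=1,\quad 0<\theta<\pi/2 .$$
For finite $k\ge7$ we prove $0<p_c(k)-p_c(\infty)\le7/(k-1)!$, and the factorial rate is correct up to a factor $e^{O(k)}$. We also prove $p_c(3)\le6/7$, so three is the least depth at which some $p<1$ eliminates the error. At every depth the error is eliminated at the critical point, and a surviving error occupies a positive fraction of all nodes. For unbounded depth we find the almost-sure limit of that fraction.

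## 1 Introduction

A body of knowledge has to grow, and it has to be checked. Growth relies on trusting earlier results, so one error can acquire many descendants. Checking is costly, so only some contributors check, and they look only a few steps back. The cumulative knowledge process (CKP) of Ben-Eliezer et al. (2023) models this trade-off. Its *simple* version follows the descendants of one faulty result, with checking probability $p$ and checking depth $k$.

Those authors proved that the error can survive when $p\le1/4$ and is eliminated when $p\ge6/7$ and $k\ge5$. They left the range $1/4<p<6/7$ open and asked for the critical value (their Section 2.1). They also proved that depth two fails for every $p<1$, which raises the question of the least depth that works.

**The threshold is set by a reproduction number.** Our self-poisoning framing comes from Balachandran (2026), who studies out-of-distribution detectors whose memory banks feed on their own mistakes. That paper writes the bank as a Pólya urn and reads a reproduction number from its affine mean field. It then controls the loop through admission evidence that the admitted points cannot influence.

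Both ideas have counterparts here. A node competes with its own descendants for new attachments, and this competition is a Pólya urn. The nodes do not form a branching process, because a node's descendants determine when it is retracted. However, they have no influence on whether it was admitted. This one-way independence makes first moments multiply, and we prove that first moments decide survival. For unbounded depth the reproduction number is
$$R_0(p)=\sqrt{\frac{1-p}{p}}\;\arctan\sqrt{\frac{1-p}{p}} .$$

**Moderate depth is nearly as good as unbounded depth.** Every finite depth raises the threshold strictly, but the increase decays factorially. For all $k\ge10$, the critical probability lies between $0.42534$ and $0.42537$.

**The critical depth is three.** A long chain resists shallow checks when its top nodes have few children. Such nodes keep gaining children, and each new child attracts more checks. A potential that records this effect proves elimination at depth three.

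**Contributions.**

1. **A sharp-threshold theory** (Section 4). We give a first-moment criterion for survival, valid at criticality (Theorem 2), and show that surviving errors grow linearly (Theorem 3). For $k=\infty$ we find the exact threshold and limiting impurity (Theorem 5).
2. **The price of bounded depth** (Section 5). We prove explicit bounds that give $p_c(k)-p_c(\infty)=e^{O(k)}/k!$ (Theorem 8).
3. **The critical depth** (Section 6). We prove that $p_c(k)<1$ exactly when $k\ge3$ (Theorem 9).

**What we do not claim.** We have no closed form for $p_c(k)$ at finite $k\ge3$, and our bounds are wide for $3\le k\le6$. All results concern the simple process on trees, which is the setting of the question above.

## 2 Related work

**Cumulative knowledge processes.** Ben-Eliezer et al. (2023) prove their bounds with potential functions. Our potential $\Psi$ in Appendix B is a variant of their depth-weighted one. Brandenberger et al. (2024) extend the model to several parents, other attachment rules and adversarial nodes. They prove elimination at depth three when the number $M$ of parents satisfies $\mathbb E[1/M]\le1/2$, a condition that excludes trees.

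Brandenberger et al. also prove that the simple tree process is monotone in $p$ and $k$. The existence of a critical value is therefore theirs, and Lemma 1 is a continuous-time form of their coupling. They list the location of the transition as open. Table 1 compares the bounds.

*Table 1. Bounds on $p_c(k)$, where $p_\infty=0.42534\ldots$*

| depth | Ben-Eliezer et al. (revised version) | this paper |
|---|---|---|
| $2$ | $1$ | – |
| $3$ | $[1/4,\,1]$ | $(p_\infty,\,6/7]$ |
| $4$ | $[1/4,\,1]$ | $(p_\infty,\,3/4]$ |
| $5$ | $[1/4,\,6/7]$ | $(p_\infty,\,3/5]$ |
| $6$ | $[1/4,\,6/7]$ | $(p_\infty,\,1/2]$ |
| $7\le k<\infty$ | $[1/4,\,6/7]$ | $(p_\infty,\,p_\infty+7/(k-1)!]$ |
| $\infty$ | $[1/4,\,6/7]$ | $p_\infty$ |

**Contact tracing.** Retraction along an ancestral line resembles recursive backward tracing of an epidemic. Müller et al. (2000) and Okolie and Müller (2019) compute reproduction numbers for such models. They use the fact that, under backward tracing, an individual's removal depends only on itself and its descendants. Barlow (2020), Bansaye et al. (2021) and Bertoin (2022) recover a branching structure by treating traced clusters as individuals. We use a similar grouping for the limit in Theorem 5.

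**Urns and branching processes.** The continuous-time embedding of urns is due to Athreya and Karlin (1968). Rudas et al. (2007) apply general branching processes to preferential attachment. Our almost-sure limit uses the ratio theorem of Nerman (1981). From Balachandran (2026) we take the framing in terms of self-poisoning, a reproduction number and limiting impurity, but no theorem.

## 3 Setting and the self-poisoning process

**Protocol.** Fix $p\in(0,1)$ and $k\in\{2,3,\dots,\infty\}$, and write $q=1-p$ and $r=k-1$. Each node is either *live* (proclaimed true) or *retracted* (proclaimed false). The process starts from one live but faulty root. Each step has three parts.

1. Choose a live node $u$ with probability proportional to its weight $w(u)=1+\#\{\text{live children of }u\}$.
2. Attach a new live child $v$ to $u$.
3. With probability $p$, inspect the $k$ nearest ancestors of $v$ in order. If this meets the faulty root or a retracted node, retract the whole path from $v$ to that node.

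The error is *eliminated* if no live node remains, and it *survives* if this never happens. Every live node is an undetected consequence of the error. The *impurity* $\rho_n$ is the fraction of the $n+1$ nodes that are live after $n$ steps.

**Depth.** A successful check retracts $u$ and all its live ancestors. Hence every descendant of a live node is live. Let $d(u)$ be the number of live strict ancestors of $u$. A check made by a new child of $u$ succeeds exactly when $d(u)\le r$ if the faulty root is still live, and exactly when $d(u)<r$ afterwards.

The *orphan process* starts from one live node and uses the rule $d(u)<r$ throughout. It describes a node whose parent has been retracted. For $k=\infty$ it coincides with the original process.

**Continuous time.** In the *free tree*, each node rings at rate one plus its number of earlier rings. Every ring creates a child and is independently *marked* with probability $p$. Let $t(u)$ be the creation time of $u$. A free tree with $n$ nodes has total rate $2n-1$, so its size at any time has finite mean.

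The orphan process is read off the free tree. Rings of nodes that are not live are ignored. A marked ring at a live $u$ with $d(u)<r$ retracts $u$ and its ancestors, and the child never becomes live. Any other ring at a live node is a *birth* and makes the child live. The rings at live nodes are the steps of the process.

For the orphan process, let $\ell(t)$ be the number of live leaves at time $t$, and put
$$L(t)=\mathbb E\,\ell(t),\qquad N(\lambda)=\mathbb E\sum_{u\text{ ever live}}e^{-\lambda t(u)} .$$
A live leaf remains one until its own first ring, which takes an $\mathrm{Exp}(1)$ time. Therefore
$$\int_0^\infty e^{-\lambda t}L(t)\,dt=\frac{N(\lambda)}{1+\lambda}. \tag{1}$$

## 4 A sharp-threshold theory of error survival

### 4.1 First moments decide survival

Call a set of existing nodes of the free tree *closed* if it contains all existing descendants of its members. The dynamics can be started from any closed live set.

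**Lemma 1 (Comparison).** *Run two processes on the same free tree from closed live sets $A'\subseteq A$. Suppose the primed process has all the marks of the other and at least its checking depth. Then the inclusion holds at all later times.*

In particular, the live leaves at any time start independent orphan processes that stay inside the true one. This takes the place of the branching property.

**Theorem 2 (Sharp threshold).** *For $2\le k\le\infty$ the following are equivalent:*

- *(a) the error survives with positive probability;*
- *(b) $L(s)>1$ for some $s$;*
- *(c) $L$ is unbounded;*
- *(d) $N(\lambda)=\infty$ for some $\lambda>0$.*

*There is a number $p_c(k)\in[0,1]$ such that these hold exactly when $p<p_c(k)$.*

**Theorem 3 (Surviving errors grow linearly).** *If $p<p_c(k)$, there is a constant $c=c(p,k)>0$ such that $\liminf_n\rho_n\ge c$ almost surely on survival.*

Ben-Eliezer et al. show that each connected group of undetected errors is sublinear when $k$ is large enough in terms of $p$. Theorem 3 shows that, on survival, these groups together are never sublinear.

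### 4.2 Reproduction number, threshold, and equilibrium

Let $\Lambda$ be the time of the first marked ring in the free tree. For $\lambda\ge0$ define
$$R(\lambda)=\mathbb E\sum_{u\text{ child of the root}}e^{-\lambda t(u)}\,\mathbf 1\{t(u)<\Lambda\}.$$

**Lemma 4 (The urn).** *We have*
$$R(\lambda)=\int_0^1\frac{q\,x^\lambda}{p+qx^2}\,dx,\qquad \Pr(\Lambda>t)=\frac{e^{-t}}{\sqrt{p+qe^{-2t}}} .$$
*In particular $R(0)=R_0(p)$. This function is convex and strictly decreasing in $p$.*

With $p=\cos^2\theta$ we have $R_0(p)=\theta\tan\theta$. So $R_0$ equals one at $\theta=0.860333\ldots$, that is, at $p_\infty:=0.425344\ldots$

**Theorem 5 (Unbounded depth).** *Let $k=\infty$. Then $p_c(\infty)=p_\infty$. For $p<p_\infty$, let $\alpha>0$ solve $R(\alpha)=1$. Almost surely on survival,*
$$\rho_n\longrightarrow\rho^*=q\alpha\int_0^1\frac{x^\alpha}{\sqrt{p+qx^2}}\,dx .$$

As $p\uparrow p_\infty$, both $\alpha$ and $\rho^*$ tend to zero, so the transition is continuous. For a concrete value, $p=e^{-2}$ gives $\alpha=1$ and $\rho^*=1-1/e$.

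## 5 The price of bounded depth

At finite depth, a check can stop one step short of a retracted node. This adds a term to the reproduction number.

**Proposition 6 (Survival).** *For $2\le k<\infty$, the error survives with positive probability if*
$$R_0(p)+\frac{p\,q^{k-1}}{(2k-1)!!}>1 .$$

In the other direction, the deficit $1-R_0(p)$ has to pay for all failed checks. Put $\sigma_0=0$ and $\sigma_d=(0!+\dots+(d-1)!)/d!$. Define
$$\kappa=2p\,(r-1+2^{-r})-3,\qquad M=\max_{0\le d<r}\ d!\,\bigl[q(d+2)-p-2p(d-\sigma_d)\bigr]_+ .$$

**Proposition 7 (Elimination).** *For $4\le k<\infty$, the error is eliminated almost surely if $\kappa>0$ and*
$$R_0(p)+\frac{M(r+2)}{\kappa\,r!}\le1 .$$

**Theorem 8 (Factorial convergence).** *For every finite $k\ge2$,*
$$p_c(k)>p_\infty+\frac1{2\cdot4^k\,k!}.$$
*For every $k\ge7$,*
$$p_c(k)\le p_\infty+\frac7{(k-1)!}.$$
*Moreover $p_c(4)\le3/4$, $p_c(5)\le3/5$ and $p_c(6)\le1/2$.*

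## 6 Depth three suffices

At $k=3$ the constant $\kappa$ is negative for every $p$, so the argument of Section 5 fails. That argument uses only the fact that ancestors have weight at least two. We refine it by recording, for each ancestor, whether its weight is exactly two.

**Theorem 9 (Critical depth).** *We have $p_c(3)\le6/7$. Consequently $p_c(k)<1$ if and only if $k\ge3$.*

The necessity of $k\ge3$ is Theorem 2.3 of Ben-Eliezer et al. (2023), which states that at $k=2$ the error survives with positive probability for every $p<1$.

## 7 Limitations and scope

(i) The values $p_c(3),\dots,p_c(6)$ are only bracketed. (ii) The two bounds on $p_c(k)-p_\infty$ differ by an exponential factor. (iii) In the general CKP, new nodes may introduce fresh errors. A node can then be retracted before its parent, and Lemma 1 does not apply. (iv) With several parents per node, different leaves no longer have disjoint sets of descendants. We do not locate the threshold in either of these extensions.

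## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

Both live sets stay closed. We check that a ring at $u$ preserves the inclusion.

- If $u\notin A$, neither set changes.
- If $u\in A\setminus A'$, then $A'$ does not change, and $A$ can lose only $u$ and its ancestors. None of these lies in $A'$, because $A'$ is closed.
- If $u\in A'$, then $d'(u)\le d(u)$. So a successful check in $A$ is also successful in $A'$. If the primed process has a successful check, it loses $u$ and all its ancestors and gains nothing. Otherwise both sets gain the child. ∎

### A.2 Proof of Theorem 2

*Reduction to the orphan process.* The original process differs only in that more checks succeed while the root is live. The argument of A.1 therefore keeps it inside the orphan process. Conversely, with probability $2pq/3$ its first two rings are at the root and only the second is marked. This leaves a single orphan. So one process can survive if and only if the other can.

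*(b) implies (a), (c) and (d).* By Lemma 1, the sequence $\ell(js)$, $j\ge0$, dominates a Galton–Watson process with offspring law $\ell(s)$. Its mean exceeds one, which gives (a). A leaf stays silent for time $s$ with probability $e^{-s}$, so
$$L(t)\ge e^{-s}L(s)^{\lfloor t/s\rfloor}.$$
This gives (c), and (d) follows from (1).

*If (b) fails, so do the others.* Suppose $L\le1$. Then (c) fails, and (d) fails by (1). Let $W(t)$ be the total live weight. Births occur at rate at least $qW$, so
$$1\ge L(t+1)\ge \frac qe\int_t^{t+1}\mathbb EW(s)\,ds .$$
By Fatou's lemma, $\liminf_tW(t)<\infty$ almost surely. From a state with $W\le K$, successive marked rings at depth zero remove every node with probability at least $(p/K)^K$. Lévy's zero–one law now gives elimination almost surely.

*The critical value.* Generate the marks from independent uniform variables. By Lemma 1, the set of $p$ at which the error can survive is closed downwards. At each fixed $p$, the variable $\ell(s)$ is almost surely locally constant in $p$. It is also bounded by the size of the free tree. Hence $L(s)$ is continuous in $p$, and by (b) the survival set is open. ∎

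### A.3 Proof of Theorem 3

The faulty root is retracted after finitely many steps. Restart time at that moment, and in this proof let $\ell(t)$ count the live leaves of the resulting process. By Theorem 2(c), choose $s$ with $L(s)\ge4$. Put $\ell_j=\ell(js)$.

*The number of leaves eventually doubles at each grid time.* Given the past, $\ell_{j+1}$ dominates a sum of $\ell_j$ i.i.d. nonnegative variables of mean $L(s)$. A Chernoff bound gives $c_0>0$ with
$$\Pr(\ell_{j+1}<2\ell_j\mid\text{past})\le e^{-c_0\ell_j}.$$
Whenever $\ell_j\ge1$, the conditional probability of doubling at every later grid time is thus at least $\prod_{i\ge0}(1-e^{-c_02^i})>0$. By Lévy's law, almost surely on survival, $\ell_{j+1}\ge2\ell_j$ for all large $j$. In particular $\sum_{i\le j}\ell_i\le3\ell_j$ for large $j$.

*Between grid times.* The number of the $\ell_j$ leaves that stay silent for time $s$ is conditionally $\mathrm{Bin}(\ell_j,e^{-s})$. By the conditional Borel–Cantelli lemma, for all large $j$,
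$$\ell(t)\ge\tfrac12e^{-s}\ell_j\qquad\text{for }js\le t\le(j+1)s .$$

*Counting all nodes.* Let $b(t)$ be the number of nodes that have been live by time $t$. List them in the order in which they became live. Their delays to the first ring are i.i.d. $\mathrm{Exp}(1)$, apart from the finitely many initial nodes. By the strong law, for large $t$ at least $e^{-s}b(t)/2$ of them have delay greater than $s$.

Each such node is a live leaf either at time $t$ or at a grid time before $t$. With $j=\lfloor t/s\rfloor$, this gives
$$\tfrac12e^{-s}b(t)\le3\ell_j+\ell(t)\le7e^s\ell(t).$$
Every step adds a live node or removes at least one. So at most $2b(t)$ steps occur by time $t$, and $\liminf\rho_n\ge e^{-2s}/28$. ∎

### A.4 Proof of Lemma 4

Let $X_n$ be the weight of the root when the free tree has $n$ nodes. The next ring is at the root with probability $X_n/(2n-1)$, and in that case $X_n$ increases by one. Hence
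$$\mathbb EX_{n+1}=\frac{2n}{2n-1}\,\mathbb EX_n,\qquad X_1=1 .$$
The $n$-th ring is therefore at the root with probability $(2n-2)!!/(2n-1)!!$.

The locations, marks and times of the rings are mutually independent. The $j$-th waiting time is $\mathrm{Exp}(2j-1)$. Thus
$$R(\lambda)=\sum_{n\ge1}q^n\,\frac{(2n-2)!!}{(2n-1)!!}\prod_{j=1}^n\frac{2j-1}{2j-1+\lambda}
=\sum_{n\ge1}q^n\int_0^1x^\lambda(1-x^2)^{n-1}dx .$$
Summing the geometric series gives the first formula. At $\lambda=0$ this is a power series in $q$ with positive coefficients, which gives convexity and monotonicity.

The number of rings by time $t$ is negative binomial with parameters $1/2$ and $e^{-2t}$. Its generating function, evaluated at $q$, is the second formula. ∎

### A.5 Proof of Theorem 5

*Threshold.* For a child $u$ of the root, let $P_u$ be the orphan process started from $u$ at time $t(u)$ on the same free tree. The event $\{t(u)<\Lambda\}$ and the time $t(u)$ depend only on the rings of the root and of the subtrees of $u$'s older siblings. They are therefore independent of $P_u$, with time in $P_u$ measured from $t(u)$.

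When $k=\infty$, a live node is retracted at the first marked ring in its own subtree. So $u$ becomes live exactly when $t(u)<\Lambda$, and its subtree then evolves exactly as $P_u$. By induction, generation $n$ contributes $R(\lambda)^n$ to $N(\lambda)$. Hence
$$N(\lambda)=\sum_{n\ge0}R(\lambda)^n. \tag{2}$$
The function $R(\lambda)$ is continuous and decreases strictly to zero. So the sum diverges for some $\lambda>0$ exactly when $R_0(p)>1$. Theorem 2 gives $p_c(\infty)=p_\infty$.

*Two classical results.* For the limit we use the following.

- **Nerman (1981, Theorem 6.3).** Consider a Crump–Mode–Jagers process whose reproduction intensity is non-lattice, with Laplace transform $m$. Suppose $m(\alpha)=1$ and $m(\beta)<\infty$ for some $0<\beta<\alpha$. Let $\chi_1,\chi_2$ be nonnegative càdlàg characteristics, not identically zero, with $\mathbb E\sup_te^{-\beta t}\chi_i(t)<\infty$. Let $Z_i(t)$ be the sum of $\chi_i$ over individuals, evaluated at their ages. Then $Z_1(t)/Z_2(t)\to\hat\chi_1(\alpha)/\hat\chi_2(\alpha)$ almost surely on the event that infinitely many individuals are born. Here $\hat\chi_i(\lambda)=\int_0^\infty e^{-\lambda t}\,\mathbb E\chi_i(t)\,dt$.
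- **Landau's theorem** (Widder, 1941, Chapter II). If the Laplace transform of a positive measure has a finite abscissa of convergence, it is singular at that real point.

*An embedded branching process.* Call the initial node a *founder*. A live node also becomes a founder if it is a leaf at the moment its parent is retracted. By memorylessness, each founder starts an independent orphan process. Its *clan* is that process with new founders removed as they appear. The clans are i.i.d., so the founders form a Crump–Mode–Jagers process. Its reproduction intensity is absolutely continuous, hence non-lattice.

Any live leaf produces a founder with probability at least $2pq/3$. By Lévy's law, there are infinitely many founders almost surely on survival.

*Checking the hypotheses.* In the following three quantities, an event at time $t$ is counted with weight $e^{-\lambda t}$.

- $F(\lambda)$ is the expected count of all founders.
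- $B(\lambda)$ is the expected count of births within the first clan.
- $J(\lambda)$ is the expected count of children of the root that become founders.

We have $0<J(\lambda)\le R_0(p)$ for $\lambda\ge0$, so $J$ is analytic on $\operatorname{Re}\lambda>0$. Count founders by generation, then by their parent node, and count births by clan. This gives
$$F=\sum_{n\ge0}m^n,\qquad F=1+JN,\qquad N-1=FB .$$
For $\lambda>\alpha$, equation (2) gives $N=1/(1-R)$, and hence
$$m=\frac{J}{1-R+J},\qquad B=\frac{R}{1-R+J}.$$
Both right-hand sides are analytic near $\alpha$, where the denominator equals $J(\alpha)>0$. By Landau's theorem, $m(\beta)$ and $B(\beta)$ are finite for some $\beta\in(0,\alpha)$. Letting $\lambda\downarrow\alpha$ gives $m(\alpha)=1$.

Let $\chi_1(t)$ be the number of live nodes in a clan at age $t$. Let $\chi_2(t)$ be the number of its steps by that age. If its births occur at ages $t_i$, then both characteristics are at most
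$$2\bigl(1+\#\{i:t_i\le t\}\bigr)\le2e^{\beta t}\Bigl(1+\sum_ie^{-\beta t_i}\Bigr).$$
The last bracket has mean $1+B(\beta)<\infty$. So Nerman's theorem applies, and $\rho_n\to\hat\chi_1(\alpha)/\hat\chi_2(\alpha)$ on survival.

*The value of the limit.* Each live node has a lifetime distributed as $\Lambda$. Births occur at $q$ times the rate of steps. For $\lambda>\alpha$ we therefore have
$$F\hat\chi_1=N\int_0^\infty e^{-\lambda t}\Pr(\Lambda>t)\,dt,\qquad F\hat\chi_2=\frac{N-1}{q\lambda}.$$
Divide, and let $\lambda\downarrow\alpha$, so that $N\to\infty$. Lemma 4 and the substitution $x=e^{-t}$ give $\rho^*$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Proposition 6

Every child $u$ of the root with $t(u)<\Lambda$ becomes live. By Lemma 1, the orphan process contains $P_u$. These subprocesses are disjoint. By the independence noted in A.5, together they contribute $R(\lambda)N(\lambda)$ to $N(\lambda)$.

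Let $E$ be the event that each of the first $k$ rings occurs at the newest node, and that only the $k$-th is marked. On $E$, that ring occurs at depth $r$. Its check fails, and it creates a live node $v$.

On $E$, only one child $u$ of the root precedes $\Lambda$. In $P_u$ the same ring occurs at depth $r-1$, so its check succeeds and ends $P_u$. The orphan process started from $v$ is therefore disjoint from all nodes counted so far. It lies inside the true process, and it is independent of $E$ and $t(v)$. Hence
$$N(\lambda)\ge1+\bigl(R(\lambda)+\delta(\lambda)\bigr)N(\lambda),$$
where
$$\delta(\lambda)=\mathbb E\bigl[\mathbf 1_Ee^{-\lambda t(v)}\bigr]=p\,q^{k-1}\prod_{j=1}^k\frac1{2j-1+\lambda}.$$
By hypothesis, $R(\lambda)+\delta(\lambda)>1$ for some $\lambda>0$. This forces $N(\lambda)=\infty$, and Theorem 2 applies. ∎

### B.2 Proof of Proposition 7

Let $\mathcal G$ be the generator of the orphan process. We use the following principle here and in Appendix C.

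> If $\mathcal GV\le0$, and $V$ is at least a positive constant times the number of live nodes, then the error is eliminated almost surely.

Indeed, the chain does not explode, so Dynkin's formula and Fatou's lemma bound $\mathbb EV$ by its initial value. Then $L$ is bounded, and Theorem 2 applies.

*The urn potential.* For a finite tree $T$, let $h(T)$ be the expected number of further children that its root acquires under free growth, before the next marked ring in the growing tree. The number of rings before that mark has mean $q/p$, so $h\le q/p$. For a single node, $h=R_0(p)$.

Write $T+u$ for $T$ with a child added at $u$. Conditioning on the first ring gives
$$\sum_{u\in T}w(u)\bigl[q\,h(T+u)-h(T)\bigr]=-q\,w(\text{root of }T). \tag{3}$$
Let $H=\sum_{v\text{ live}}h(T_v)$, where $T_v$ is the subtree of $v$.

Suppose first that all checks succeed. By (3), the term of $v$ has drift $-qw(v)$. New children of $v$ add $R_0(p)$ at rate $qw(v)$.

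At finite depth, the only transitions that differ are marked rings at nodes $u$ with $d(u)\ge r$. Such a ring keeps the $d(u)+1$ nodes of the path and adds a leaf. Compared with a successful check, this leaves $d(u)+2$ extra terms, each at most $q/p$. It occurs at rate $pw(u)$. Therefore
$$\mathcal GH\le q\sum_{u\text{ live}}w(u)\Bigl[-(1-R_0(p))+(d(u)+2)\,\mathbf 1\{d(u)\ge r\}\Bigr]. \tag{4}$$

*The depth potential.* Let $a_d=d!$ for $d\le r$, and $a_d=r!\,2^{d-r}$ for $d>r$. Put
$$\Psi=\sum_{u\text{ live}}w(u)\,a_{d(u)} .$$
Consider a node $u$ at depth $d$.

- A birth at $u$ adds $a_d+a_{d+1}$. Its rate is $qw(u)$ if $d<r$, and $w(u)$ otherwise.
- For $1\le j\le\min(d,r)$, the ancestor at depth $j-1$ has weight at least two. It has marked rings at rate at least $2p$, and these move $u$ to depth $d-j$.
- If $d<r$, marked rings at $u$ remove its term at rate at least $p$.

All other retractions can only lower the term of $u$. Hence $\mathcal G\Psi\le\sum_uw(u)\Delta_{d(u)}$, where
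$$\Delta_d=d!\,\bigl[q(d+2)-p-2p(d-\sigma_d)\bigr]\le M\qquad(d<r),$$
$$\Delta_d=3a_d-2p\sum_{j=1}^r(a_d-a_{d-j})\le-\kappa a_d\qquad(d\ge r).$$
The last inequality uses $\sum_{j=1}^ra_{d-j}\le(1-2^{-r})a_d$. For $d=r$ this holds because $\sigma_r\le2/3$ when $r\ge3$. For $d>r$ it holds because $a_{i+1}\ge2a_i$ for $i\ge1$.

*Combining the two.* Take
$$\eta=\frac{q(r+2)}{\kappa\,r!},\qquad V=H+\eta\Psi .$$
For $d<r$, the hypothesis gives $\eta\Delta_d\le q(1-R_0(p))$. It also gives $R_0(p)\le1$. For $d\ge r$,
$$\eta\Delta_d\le-q(r+2)2^{d-r}\le-q(d+2).$$
Together with (4), these show that $\mathcal GV\le0$. Finally, $V$ is at least $\eta$ times the number of live nodes. ∎

### B.3 Proof of Theorem 8

With $z=\sqrt{q/p}$, differentiation gives
$$|R_0'(p)|=\frac{z^{-1}\arctan z+p}{2p^2}.$$
This equals $3.221\ldots$ at $p_\infty$ and $1+\pi/2$ at $1/2$. By convexity, for $p_\infty\le p\le1/2$,
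$$2.57\,(p-p_\infty)\le1-R_0(p)\le3.23\,(p-p_\infty). \tag{5}$$

*Lower bound.* Take $p=p_\infty+1/(2\cdot4^kk!)$, which is below $1/2$. Since $(2k-1)!!\le2^{k-1}k!$,
$$\frac{p\,q^{k-1}}{(2k-1)!!}\ge\frac{1.7}{4^kk!}>1-R_0(p),$$
where the last step uses (5). Proposition 6 gives $p<p_c(k)$.

*Upper bound for $k\ge7$.* Take $p=p_\infty+7/r!$, which lies in $(0.425,\,0.5)$. The brackets in the definition of $M$ decrease in $p$. At $p=0.425$ they equal $0.725-0.275d+0.85\sigma_d$.

The values $\sigma_0,\dots,\sigma_4$ are $0,\,1,\,1,\,2/3,\,5/12$. The recursion $\sigma_{d+1}=(1+\sigma_d)/(d+1)$ gives $\sigma_d\le5/12$ for $d\ge4$, so those brackets are negative. For $d=0,1,2,3$, the brackets multiplied by $d!$ are $0.725$, $1.3$, $2.05$ and $2.8$. Thus $M\le2.8$.

Also $\kappa\ge0.85r-3.85$, so $(r+2)/\kappa\le6.4$ for $r\ge6$. By (5),
$$\frac{M(r+2)}{\kappa\,r!}\le\frac{17.92}{r!}<\frac{2.57\cdot7}{r!}\le1-R_0(p).$$
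Proposition 7 applies.

*Depths four to six.* Proposition 7 applies with the following values. The first two rows use $R_0(p)\le q/p$.

| $k$ | $p$ | $M$ | $\kappa$ | $M(r+2)/(\kappa\,r!)$ | $1-R_0(p)$ |
|---|---|---|---|---|---|
| 4 | $3/4$ | $0$ | $3/16$ | $0$ | $\ge2/3$ |
| 5 | $3/5$ | $3/5$ | $27/40$ | $2/9$ | $\ge1/3$ |
| 6 | $1/2$ | $1$ | $33/32$ | $<0.06$ | $1-\pi/4$ |

∎

## Appendix C. Proof of Theorem 9

Let $k=3$ and $p=6/7$. Marked rings succeed exactly at depths zero and one. We construct a function $V$ that satisfies the principle in B.2.

*The potential.* A strict ancestor has *type* 2 if its weight is two, and type 3 if its weight is at least three. Define
$$\varphi(2)=\tfrac73,\qquad\varphi(3)=\tfrac53,\qquad\psi(1)=1,\qquad\psi(w)=\tfrac56w\quad(w\ge2),$$
$$g(2,2)=3.01,\qquad g(2,3)=1.43,\qquad g(3,2)=1.78,\qquad g(3,3)=1 .$$
The functions $\varphi$ and $\psi$ satisfy
$$w\bigl[\psi(w+1)-\psi(w)+\varphi(\min\{w+1,3\})\bigr]=3\psi(w)\qquad(w\ge1). \tag{6}$$

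Let $v$ be live at depth $d$. Let $x_0,\dots,x_{d-1}$ be the types of its live strict ancestors, listed from the top, and set $x_j=3$ for $j\ge d$. Put
$$\Pi(v)=\frac{g(x_0,x_1)}{\varphi(x_0)\varphi(x_1)}\prod_{j<d}\varphi(x_j),\qquad V=\sum_{v\text{ live}}\Pi(v)\,\psi(w(v)).$$
Every term is at least $0.36$. To each $v$ we assign the drift of its own term, together with the terms created by its new children. It suffices to show that each assigned drift is nonpositive.

*Depths zero and one.* At depth zero, $\Pi=0.36$. At depth one, $\Pi=0.858$ if $x_0=2$, and $\Pi=0.6$ if $x_0=3$. Rings at other nodes therefore cannot increase the term of $v$.

A new child of $v$ has term at most $4\Pi(v)$, since the largest ratio is $3.01/0.858$. The increments of $\psi$ are at most $5/6$, and $\psi\ge1$. So the rings at $v$ contribute at most
$$w(v)\,\Pi(v)\Bigl[\tfrac17\bigl(\tfrac56+4\bigr)-\tfrac67\Bigr]<0 .$$

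*Depth at least two.* Write $(x,y,z,z')=(x_0,x_1,x_2,x_3)$. Let $\nu$ be the number of 2s among $z,z'$. Measure all changes in units of $\psi(w(v))\prod_{2\le j<d}\varphi(x_j)$, so that the current term of $v$ is $g(x,y)$. Five kinds of ring matter.

1. A ring at $v$ is always a birth. By (6), these rings contribute $3g(x,y)$.
2. An unmarked ring at one of the top two ancestors changes type 2 to type 3. Each such change has rate $2/7$. The contribution is $\frac27[g(3,y)+g(x,3)-2g(x,y)]$.
3. A ring at a deeper ancestor of type 2 has rate two and multiplies the term by $5/7$. These rings contribute at most $-\frac47\nu\,g(x,y)$.
4. A marked ring at the top ancestor, or at one of its children off the path to $v$, removes one ancestor of $v$. The top ancestor has weight at least $x$ and at least $x-2$ such children. The rate is therefore at least $\frac67(2x-2)$. The term becomes $g(y,z)/\varphi(z)$.
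5. A marked ring at the second ancestor removes two ancestors. Its rate is at least $\frac67y$. The term becomes $g(z,z')/(\varphi(z)\varphi(z'))$.

The convention $x_j=3$ for $j\ge d$ makes items 4 and 5 exact also when $d=2$ or $d=3$.

The new value in item 4 is at most $1.29$ if $y=2$, and below $0.77$ if $y=3$. The new value in item 5 is below $0.56$. Both are smaller than $g(x,y)$, so we may use the lower bounds on the rates. Seven times the assigned drift is thus at most
$$D=\bigl(21-12(x-1)-6y-4\nu\bigr)g(x,y)+2\bigl[g(3,y)+g(x,3)-2g(x,y)\bigr]+12(x-1)\frac{g(y,z)}{\varphi(z)}+6y\,\frac{g(z,z')}{\varphi(z)\varphi(z')}.$$
Its sixteen values are rational. Rounded to three decimals, they are:

| $(x,y)$ | $(z,z')=(2,2)$ | $(2,3)$ | $(3,2)$ | $(3,3)$ |
|---|---|---|---|---|
| $(2,2)$ | $-16.616$ | $-6.797$ | $-10.901$ | $-0.034$ |
| $(2,3)$ | $-6.064$ | $-3.677$ | $-4.011$ | $-0.050$ |
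| $(3,2)$ | $-4.906$ | $-0.007$ | $-9.295$ | $-3.348$ |
| $(3,3)$ | $-0.740$ | $-0.073$ | $-2.361$ | $-0.120$ |

All are negative, and the one closest to zero is exactly $-13/1750$. Hence $\mathcal GV\le0$, and $p_c(3)\le6/7$. Lemma 1 extends the bound to all $k\ge3$. The cited result for $k=2$ completes the proof. ∎
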